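# Rate-Optimal Robust Tests in Online Decision-Making with Sublinear Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

A contextual bandit should collect only the variables that its policy needs. Kim, Yang and Kim (2022) proposed finding them by a Z-test on the parameters of an actor-critic algorithm whose reward model may be wrong. Their normal limit concerns a ridge-penalized policy that randomizes forever, and we show that it can fail under their assumptions. We propose an algorithm that attains the claimed limit under weaker assumptions, with a uniform error bound and a sequential test. We then remove the penalty. Under smoothness and margin conditions, the algorithm gives asymptotically normal estimates of the best deterministic linear policy, with regret $R$ as small as $T^{1/3}$ over $T$ rounds. The estimation error is of order $(RT)^{-1/4}$, down to a floor set by smoothness. A matching lower bound shows that no algorithm achieves a better trade-off.

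## 1 Introduction

In a contextual bandit problem, an agent repeatedly observes side information, chooses an arm and receives that arm's reward. In mobile health, the arms are interventions and the side information comes from sensors. Each sensor has a cost in performance and privacy, so one would like to test whether a variable matters for the policy. Since the form of the reward is rarely known, the test should not depend on it.

Lei, Tewari and Murphy (2017) gave such a test for linear rewards. Kim, Yang and Kim (2022), hereafter KYK, allowed arbitrary bounded rewards. Their main theorem states that the actor and critic estimates are asymptotically normal.

That theorem has two limitations. It assumes that a nonconcave objective has only one stationary point, and even this does not make the algorithm converge. It also requires a fixed ridge penalty. The penalty causes linear regret whenever a linear rule is optimal and the arms differ, and it can give a useless variable a nonzero coefficient.

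Our contributions are the following.

- We give a counterexample to the theorem of KYK (Proposition 1). We then prove its conclusion for a new algorithm, allowing any number of stationary points (Theorem 2).
- We extend the normal limit to the best deterministic linear policy, for any number of arms, with regret as low as $O(T^{1/3})$. This policy need not be optimal among all policies.
- For both targets, the normal approximation has a polynomially small error, uniformly over the model. We also give a test that is asymptotically valid under continuous monitoring, a question that KYK left open.
- We determine the price of inference on the best linear policy. With smoothness $s$ and regret budget $R\gtrsim T^{1/3}$, the optimal error is of order $\max\{(RT)^{-1/4},T^{-s/(2s+1)}\}$, without logarithmic factors (Theorems 1 and 3).

### 1.1 Related Works on Robust Inference

Chen, Lu and Song (2021) proved normality for the least false linear parameter under $\varepsilon$-greedy sampling. The most general results we know under misspecification are those of Leiner, Dunn and Ramdas (2025) and Guo and Xu (2026). The former require selection probabilities bounded away from zero. The latter allow them to vanish at a deterministic rate for each arm, and also show that LinUCB can fail to stabilize. Both treat roots of smooth moment equations. The best linear policy instead maximizes the mean of a discontinuous function, and our selection probabilities are exponentially small in most contexts.

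For i.i.d. data, such maximizers typically have non-normal cube-root limits (Kim and Pollard, 1990). Smoothing restores normality (Horowitz, 1992), and the rate $T^{-s/(2s+1)}$ is optimal for binary response models (Horowitz, 1993). Wu and Wang (2021) applied smoothing to two-armed treatment rules, and Chen et al. (2024) combined it with Newton steps. In these works the data are given and there is no regret constraint. In ours, the actor's own randomization does the smoothing.

For arm contrasts, a regret budget $R$ buys an error of order $R^{-1/2}$ (Simchi-Levi and Wang, 2023). Ma, Cai and Wei (2026) treat general linear functionals of the reward, and Wang and Zhang (2026) treat regularized regret. Our target obeys a different law, because it is determined near the decision boundary, where exploration is cheap.

Several of our ingredients are known. Randomizing near a cutoff is the idea of tie-breaker designs (Owen and Varian, 2020). Wager and Xu (2021) learn from small random perturbations. Stochastic approximation with an estimated gain goes back to Venter (1967) and Lai and Robbins (1979), and cancelling bias across scales to Fabian (1967). Our score has the doubly robust form of Dudík, Langford and Li (2011). The sequential test follows the approach of Bibaut, Kallus and Lindon (2022) and Waudby-Smith et al. (2024).

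## 2 Preliminaries

### 2.1 Problem Formulation

There are $N\ge2$ arms. At time $t$ the agent sees contexts $b_t=(b_{t,1},\dots,b_{t,N})$ with $b_{t,i}\in\mathbb R^d$. It chooses an arm $a_t$ using $b_t$, the history $\mathcal H_{t-1}$ and independent randomization. It then observes the coordinate $r_{t,a_t}$ of a reward vector $r_t$. The pairs $(b_t,r_t)$ are i.i.d. copies of $(b,r)$.

### 2.2 Notations

We write $\|\cdot\|$ for the Euclidean or operator norm, $e_j$ for the coordinate vectors, and $\sigma$ for the logistic function. The standard normal distribution function and density are $\Phi$ and $\varphi$. Define
$$\pi_\theta(b,i)=\frac{\exp(b_i^\top\theta)}{\sum_j\exp(b_j^\top\theta)},\qquad \psi_\theta(b,i)=\nabla_\theta\log\pi_\theta(b,i)=b_i-\sum_j\pi_\theta(b,j)b_j,$$
$$W(\theta)=\mathbb E\sum_ir_i\pi_\theta(b,i),\qquad F(\theta)=\mathbb E\sum_i\pi_\theta(b,i)\psi_\theta(b,i)\psi_\theta(b,i)^\top.$$

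### 2.3 The Actor-Improper Critic Algorithm

Fix $\lambda>0$ and let $\theta^*$ maximize $W(\theta)-\lambda\|\theta\|^2$. KYK use the criteria
$$U(\mu,\theta)=\mathbb E\sum_i\pi_\theta(b,i)\{r_i-\psi_\theta(b,i)^\top\mu\}^2,\qquad J(\mu,\theta)=\mathbb E\sum_i\pi_\theta(b,i)b_i^\top\mu-\lambda\|\theta\|^2,$$
and set $\mu^*=\arg\min_\mu U(\mu,\theta^*)$. They estimate $J$ by its sample version $\hat J^t$, and $U$ by
$$\hat U^t(\mu,\theta)=\frac1t\sum_{\tau\le t}\{r_{\tau,a_\tau}-\psi_\theta(b_\tau,a_\tau)^\top\mu\}^2\frac{\pi_\theta(b_\tau,a_\tau)}{\pi_{\hat\theta_{\tau-1}}(b_\tau,a_\tau)}.$$
Starting from $\hat\theta_0=0$, their algorithm plays $\pi_{\hat\theta_{t-1}}$ and updates
$$\hat\mu_t=\arg\min_{\|\mu\|\le C_\mu}\hat U^t(\mu,\hat\theta_{t-1}),\qquad \hat\theta_t=\arg\max_\theta\hat J^t(\hat\mu_t,\theta).$$

Besides bounded i.i.d. data, they assume that $\theta^*$, $\mu^*$, the root of $\nabla_\mu U=\nabla_\theta J=0$, and all partial optimizers of $U$ and $J$ are unique. They also assume $F\succ0$ near $\theta^*$ and $C_\mu\ge\|F(\theta^*)^{-1}\|$. Their Theorem 2 states that
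$$\sqrt t\begin{pmatrix}\hat\mu_t-\mu^*\\ \hat\theta_t-\theta^*\end{pmatrix}\xrightarrow{d}\mathcal N(0,\Lambda^{-1}V^*\Lambda^{-\top}),\tag{1}$$
where we have supplied a transpose. Here $\Lambda$ is the Jacobian of $(\nabla_\mu U,\nabla_\theta J)$ at $(\mu^*,\theta^*)$. The matrix $V^*$ is the limiting covariance of the summands $(u_\tau,j_\tau)$ of $(\nabla_\mu\hat U^t,\nabla_\theta\hat J^t)$ at that point.

The consistency proof of KYK treats subsequential limits of $\hat\theta_{t-1}$ and $\hat\theta_t$ as equal. Alternating optimization can oscillate, however.

**Proposition 1.** *There is an instance satisfying all the assumptions of KYK, with $\Lambda$ invertible, and a constant $\eta>0$ such that their algorithm has $\liminf_t\|\hat\theta_t-\theta^*\|\ge\eta$ almost surely.*

The proof is in Section D. Obtaining (1) under these assumptions therefore requires a different algorithm.

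### 2.4 Target Parameters

The penalty also changes the meaning of the test. Let $N=2$ and $b_1-b_2=(x,x')$ with $x$ nondegenerate. Suppose $\mathbb E[r_1-r_2\mid b]=x$ and $\mathbb E[x'\mid x]=x/2$, so that $x'$ is useless. Wherever $\theta_2=0$, the derivative of the penalized objective in $\theta_2$ is $\frac12\mathbb E[x^2\sigma'(x\theta_1)]>0$. Hence $\theta_2^*\ne0$ for every $\lambda>0$.

This motivates a second target. Let $\iota(y)$ be the first index of a largest coordinate of $y\in\mathbb R^N$. Viewing $b$ as an $N\times d$ matrix, put
$$V(\theta,u)=\mathbb E\,r_{\iota(b\theta+u)},\qquad V(\theta)=V(\theta,0).$$
Thus $V(\theta)$ is the value of the rule that picks the arm with the largest $b_i^\top\theta$. From now on $\theta^*$ maximizes one of two objectives.

- **Target P (penalized):** $J(\theta)=W(\theta)-\omega(\theta)$, with $\omega(\theta)=\lambda\|\theta\|^2$.
- **Target G (greedy):** $J(\theta)=V(\theta)-\omega(\theta)$, with $\omega(\theta)=3(\|\theta\|^2-1)^2$.

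For Target G, $\omega$ only fixes the scale, and $\theta^*$ is the unit vector of the best linear rule. When $|r_i|\le1$ we have $\|\theta^*\|\le D$, where $D=\sqrt{2/\lambda}$ for P and $D=1$ for G.

## 3 Proposed Algorithm

The actor plays a softmax policy at a temperature of order $h_t=t^{-\rho}$ and takes small Newton steps. For Target P we set $\rho=0$ and $m=1$. For Target G we fix an integer $s\ge2$, set $m=s-1$, and choose
$$\frac1{2s+1}\le\rho\le\frac13.$$

### 3.1 Estimating Function for $\theta^*$

Let $c_1,\dots,c_m$ be proportional to $(-1)^{k-1}\binom mk/k$ and sum to one. The normalizing sum is $\sum_{k\le m}1/k>0$. Since $m$-th differences annihilate polynomials of degree below $m$,
$$\sum_kc_kk^j=0\qquad(2\le j\le m).\tag{2}$$

The critic is any $\mathcal H_{t-1}$-measurable reward model $f_t(b,i)$. We draw $k$ uniformly from $\{1,\dots,m\}$, set $\vartheta=\hat\theta_{t-1}/(kh_t)$, and pull $a_t\sim\pi_\vartheta(b_t,\cdot)$. The score is
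$$g_t=\frac{mc_k}{kh_t}\Big[\{r_{t,a_t}-f_t(b_t,a_t)\}\psi_\vartheta(b_t,a_t)+\sum_i\pi_\vartheta(b_t,i)f_t(b_t,i)\psi_\vartheta(b_t,i)\Big]-\nabla\omega(\hat\theta_{t-1}).\tag{3}$$
Given $\mathcal H_{t-1}$ and $k$, the bracket has mean $\nabla W(\vartheta)$ for every critic. It contains no inverse probability.

### 3.2 Computation

The times $1,8,27,\dots$ are *exploration rounds*, in which the arm is uniform. All other rounds are *ordinary*, and $\sum'$ denotes a sum over ordinary rounds. Let $L_t=\lfloor t^{1/3}\rfloor$, $\eta_t=L_t^{-1/10}$ and
$$\tilde J_t(\theta)=\frac N{L_t}\sum_{\text{cubes }\tau\le t}r_{\tau,a_\tau}q_\theta(b_\tau,a_\tau)-\omega(\theta).$$
Here $q_\theta=\pi_\theta$ for P, and $q_\theta(b,i)=1\{\iota(b\theta)=i\}$ for G.

The pilot $\tilde\theta_t$ maximizes $\tilde J_t$ over $\|\theta\|\le D$ to within $\eta_t^4$. Define a symmetric matrix by
$$(\tilde H_t)_{jl}=-\frac{\tilde J_t(\tilde\theta_t+\eta_te_j+\eta_te_l)-\tilde J_t(\tilde\theta_t+\eta_te_j)-\tilde J_t(\tilde\theta_t+\eta_te_l)+\tilde J_t(\tilde\theta_t)}{\eta_t^2}.$$
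Raise its eigenvalues below $\eta_t$ to $\eta_t$, and let $A_t$ be the inverse of the result. Let $\Pi_t$ be the projection onto the ball with center $\tilde\theta_t$ and radius $\eta_t$.

> **Algorithm 1 (Tempered Actor-Critic).** Set $\hat\theta_0=0$ and $n_0=0$. For $t=1,2,\dots$:
>
> 1. In an exploration round, pull a uniform arm and recompute $\tilde\theta_t,A_t,\Pi_t$. Keep $\hat\theta_t=\hat\theta_{t-1}$ and $n_t=n_{t-1}$.
> 2. In an ordinary round, pull $a_t$ as in Section 3.1, set $n_t=n_{t-1}+h_t$, and make the **actor update**
> $$\hat\theta_t=\Pi_t\big(\hat\theta_{t-1}+\gamma_tA_tg_t\big),\qquad\gamma_t=h_t/n_t.$$
> 3. **Critic update:** compute $f_{t+1}$ from $\mathcal H_t$.

For $t\ge2$, the effective sample size satisfies $n_t\asymp t^{1-\rho}$, and $\gamma_t\asymp1/t$. We always have $\|\hat\theta_t\|\le D+1$. The algorithm solves $\lfloor T^{1/3}\rfloor$ nonconcave problems in $T$ rounds, whereas KYK solve one in every round.

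### 3.3 Regret Bound

For Target G, let $R(T)=TV(\theta^*)-\mathbb E\sum_{t\le T}r_{t,a_t}$. Under Assumptions 1–3 below,
$$R(T)\le CT^{1-2\rho}.\tag{4}$$
For Target P, the expected regret against $\pi_{\theta^*}$ is $O(\sqrt T)$, the order stated by KYK. Both bounds are proved in Section A.

### 3.4 Asymptotic Properties and Testing Procedure

Fix $K\ge1$, which the algorithm need not know.

**Assumption 1.** The pairs $(b_t,r_t)$ are i.i.d., with $\|b_{t,i}\|\le1$ and $|r_{t,i}|\le1$. The critic satisfies $|f_t|\le K$.

**Assumption 2.** $J(\theta^*)-J(\theta)\ge\|\theta-\theta^*\|^2/K$ for all $\theta$.

**Assumption 3 (Target G only).** (i) On a neighborhood of $\{\|\theta-\theta^*\|\le1/K,\ \|u\|\le1/K\}$, the function $V(\theta,u)$ has continuous derivatives up to order $s+1$, bounded by $K$. (ii) The difference $\mathrm{gap}(b)$ between the two largest values of $b_i^\top\theta^*$ satisfies $\mathbb P(\mathrm{gap}\le x)\le Kx$ for all $x>0$.

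**Assumption 4.** There is a deterministic $f$ with $|f|\le K$ and $\mathbb E\|f_t-f\|_\infty\le Kt^{-1/K}$.

For Target P, Assumption 2 holds for some $K$ exactly when the maximizer is unique and has a nonsingular Hessian. Both properties follow from the assumptions of KYK and the invertibility of $\Lambda$ implicit in (1); see (9) below. For Target G, the assumption says that $V$ decreases quadratically away from $\theta^*$ on the unit sphere.

Assumption 3(ii) is the usual margin condition (Goldenshluger and Zeevi, 2013). Part (i) restricts only the differences between rewards. For example, let $N=2$ and $b_1-b_2=(y,z)$ with $y$ scalar and $\theta_1^*\ne0$. Up to a constant, $V$ is then an average over $z$ of integrals over half-lines in $y$. So Assumption 3 holds if the conditional density $p(y\mid z)$ is bounded and $\mathbb E[r_1-r_2\mid y,z]\,p(y\mid z)$ has $s$ bounded continuous $y$-derivatives near the decision boundary.

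The limit $f$ in Assumption 4 can be arbitrarily wrong. In particular, $f_t\equiv0$ is allowed.

Below, $C$ and $\kappa$ are positive constants that may change between lines. They depend only on $d,N,K,s,\rho,\lambda$ and the order of any moment taken. Let $H=-\nabla^2J(\theta^*)\succeq(2/K)I$ and $\Delta_t=\hat\theta_t-\theta^*$. Write $g(\theta,h,f)$ for the score (3) with $(\hat\theta_{t-1},h_t,f_t)$ replaced by $(\theta,h,f)$, and put
$$\Sigma(\theta,h,f)=h\,\mathbb E[g(\theta,h,f)g(\theta,h,f)^\top].$$
For P we take $h=1$ and $\beta(h)=0$. For G we take $0<h\le1$ and $\beta(h)=h^s$.

We begin with three lemmas, proved in Section B.

**Lemma 1.** *For Target G, under Assumptions 1–3, if $\|\theta-\theta^*\|\le1/K$ and $0<\ell\le m$, then*
$$|W(\theta/\ell)-V(\theta)|\le C\ell^2,\qquad\Big\|\sum_k\frac{c_k}{kh}\nabla W\Big(\frac\theta{kh}\Big)-\nabla V(\theta)\Big\|\le Ch^s.$$

**Lemma 2.** *Under Assumptions 1–3, let $\|\theta\|\le D+1$, $\delta=\|\theta-\theta^*\|$ and $|f|,|f'|\le K$. Then:*

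*(a) $\|g(\theta,h,f)\|\le C/h$ and $\|\Sigma(\theta,h,f)\|\le C(1+\delta/h)$.*

*(b) $\|\Sigma(\theta,h,f')-\Sigma(\theta,h,f)\|\le C\|f'-f\|_\infty(1+\delta/h)$.*

*(c) $\|\Sigma(\theta,h,f)-\Sigma(\theta^*,h,f)\|\le C(\delta/h)(1+\delta/h)$.*

*(d) If $\delta\le1/K$, then $\|\mathbb Eg(\theta,h,f)+H(\theta-\theta^*)\|\le C\{\delta^2+\beta(h)\}$.*

Call a sequence of events *negligible* if its probabilities are at most $C_qt^{-q}$ for every $q$. The scores, gains and iterates are bounded by $Ct$. Negligible events therefore contribute $O(t^{-q})$, for every $q$, to their moments.

**Lemma 3.** *Under Assumptions 1–3, the event $\mathcal G_t$ on which*
$$\|\tilde\theta_t-\theta^*\|\le\eta_t/2,\qquad\|A_t-H^{-1}\|\le C\eta_t,\qquad\|\Delta_{t-1}\|\le2\eta_t\le1/K$$
*has a negligible complement. For ordinary $t$ it is $\mathcal H_{t-1}$-measurable.*

Put $\bar g_t=\mathbb E[g_t\mid\mathcal H_{t-1}]$ and $\xi_t=g_t-\bar g_t$. By Lemma 2(d), on $\mathcal G_t$,
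$$\|A_t\bar g_t+\Delta_{t-1}\|\le C\{\eta_t\|\Delta_{t-1}\|+\beta(h_t)\}.\tag{5}$$

**Theorem 1 (Rate of Consistency).** *Under Assumptions 1–3, for every integer $p\ge1$ and all $t\ge2$,*
$$\mathbb E\|\hat\theta_t-\theta^*\|^{2p}\le Cn_t^{-p}.$$

*Proof.* The iterates are bounded, so consider a large ordinary $t$. Write $x=\Delta_{t-1}$, $\gamma=\gamma_t$, $y=\gamma A_tg_t$ and $\varepsilon=n_t^{-1/2}$. Let $\mathbb E'$ denote expectation given $\mathcal H_{t-1}$. The range of $\rho$ gives $\beta(h_t)\le C\varepsilon$ and $\varepsilon\le Ch_t$.

On $\mathcal G_t$ the projection ball contains $\theta^*$, so $\|\Delta_t\|\le\|x+y\|$. By (5) and Lemma 2(a),
$$x^\top\mathbb E'y\le-\tfrac34\gamma\|x\|^2+C\gamma\varepsilon\|x\|,\qquad\mathbb E'\|y\|^2\le C\gamma(\varepsilon^2+\varepsilon\|x\|),\qquad\|y\|\le C\varepsilon.$$
Taylor's theorem gives
$$\|x+y\|^{2p}\le\|x\|^{2p}+2p\|x\|^{2p-2}x^\top y+C\big(\|x\|^{2p-2}\|y\|^2+\|y\|^{2p}\big).$$
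Combining these bounds and applying Young's inequality, on $\mathcal G_t$ we get
$$\mathbb E'\|\Delta_t\|^{2p}\le(1-\tfrac32p\gamma)\|x\|^{2p}+C\gamma\sum_{j=1}^{2p}\varepsilon^j\|x\|^{2p-j}\le(1-\tfrac54p\gamma)\|x\|^{2p}+C\gamma\varepsilon^{2p}.$$

Let $w_t=n_t^p\,\mathbb E\|\Delta_t\|^{2p}$. Since $n_{t-1}=(1-\gamma)n_t$ and $\mathcal G_t^c$ is negligible,
$$w_t\le(1-\gamma)^{-p}(1-\tfrac54p\gamma)w_{t-1}+C\gamma\le(1-\gamma/8)w_{t-1}+C\gamma$$
for large $t$. Exploration rounds leave $w_t$ unchanged, so $w_t$ is bounded. ∎

For normality with Target G we take $\rho>1/(2s+1)$, which makes the bias smaller than the noise. At the endpoint $\rho=1/3$, and only there, we also assume
$$\|\Sigma(\theta,h,f)-\Sigma(\theta^*,h,f)\|\le K(\|\theta-\theta^*\|+h)\quad\text{whenever }\|\theta-\theta^*\|\le1/K.\tag{6}$$
In the two-armed example with $f=0$, substituting $(y,z)^\top\theta/(kh)$ for $y$ shows that (6) holds if each $\mathbb E[r_i^2\mid y,z]\,p(y\mid z)$ is Lipschitz in $y$ near the boundary.

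With $\Sigma_t^*=\Sigma(\theta^*,h_t,f)$, define
$$\Psi_t=H^{-1}\Big(\frac1{n_t}{\sum_{\tau\le t}}'h_\tau\Sigma_\tau^*\Big)H^{-1},\qquad\hat\Psi_t=A_t\Big(\frac1{n_t}{\sum_{\tau\le t}}'h_\tau^2g_\tau g_\tau^\top\Big)A_t.$$
For Target P, $\Psi_t=\Psi$ is constant. For Target G it is bounded, but it need not converge.

**Lemma 4.** *Under Assumptions 1–4 and these conditions on $\rho$, for all $T\ge4$ and ordinary $t$:*

*(a) $\max_{t\le T}\|n_t\Delta_t-H^{-1}\sum'_{\tau\le t}h_\tau\xi_\tau\|$ has $L^2$ norm at most $Cn_T^{1/2}T^{-\kappa}$.*

*(b) $\mathbb E[h_t^2\xi_t\xi_t^\top\mid\mathcal H_{t-1}]-h_t\Sigma_t^*$ has $L^2$ norm at most $Ch_tt^{-\kappa}$.*

*(c) $\max_{T/2\le t\le T}\|\hat\Psi_t-\Psi_t\|$ has $L^2$ norm at most $CT^{-\kappa}$.*

*Proof.* By Lemma 2(a) and Theorem 1,
$$\|h_tg_t\|\le C,\qquad\mathbb E\|h_tg_t\|^2\le Ch_t,\tag{7}$$
and the same bounds hold for $h_t\xi_t$.

(a) Let $\zeta_t$ be the displacement caused by $\Pi_t$. Multiplying the actor update by $n_t$ gives
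$$n_t\Delta_t-n_{t-1}\Delta_{t-1}=h_tH^{-1}\xi_t+h_t(A_t-H^{-1})\xi_t+h_t(A_t\bar g_t+\Delta_{t-1})+n_t\zeta_t.$$
We sum over ordinary rounds and bound the last three terms.

The second term is a martingale difference with second moment at most $Ch_t\eta_t^2$. Since $\eta_t\asymp t^{-1/30}$, Doob's inequality gives the required bound.

The third term has $L^2$ norm at most $Ch_tn_t^{-1/2}t^{-\kappa}$. This follows from (5), Theorem 1 and $\beta(h_t)\le Cn_t^{-1/2}t^{-\kappa}$. For small $\kappa$ these norms sum to at most $Cn_T^{1/2}T^{-\kappa}$.

For large $t$, the last term vanishes on $\mathcal G_t\cap\{\|\Delta_{t-1}\|\le\eta_t/4\}$, because the step has length at most $C/n_t\le\eta_t/4$. The complement of this event is negligible by Theorem 1 with $p$ large. Hence $\sum'_tn_t\|\zeta_t\|_{L^2}\le C$.

(b) Put $\Sigma_t=\Sigma(\hat\theta_{t-1},h_t,f_t)$. The conditional covariance in (b) equals $h_t\Sigma_t-h_t^2\bar g_t\bar g_t^\top$. Lemma 2(d) and Theorem 1 give $\|\bar g_t\|_{L^4}\le Ct^{-\kappa}$.

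Every $L^p$ norm of $\Delta_{t-1}/h_t$ is at most $Ct^{-(1-3\rho)/2}$. Also, $\|f_t-f\|_\infty\le2K$ has $L^4$ norm at most $Ct^{-\kappa}$ by Assumption 4. Lemma 2(b,c) and Hölder's inequality now give
$$\|\Sigma_t-\Sigma_t^*\|_{L^2}\le Ct^{-\kappa}.\tag{8}$$
When $\rho=1/3$, condition (6) replaces Lemma 2(c).

(c) By (7), the martingale differences $h_t^2g_tg_t^\top-h_t\Sigma_t$ have second moments at most $Ch_t$. By Doob's inequality, their maximal partial sum has $L^2$ norm at most $Cn_T^{1/2}$. Combine this with (8) and Lemma 3. ∎

For a unit vector $v$, define
$$\hat I_t=n_tv^\top\hat\Psi_tv,\qquad Z_t=\frac{n_t\,v^\top(\hat\theta_t-\theta^*)}{\hat I_t^{1/2}},$$
with $Z_t=0$ if $\hat I_t=0$.

**Theorem 2 (Asymptotic Normality).** *Let Assumptions 1–4 hold. For Target G, let $1/(2s+1)<\rho\le1/3$, and assume (6) if $\rho=1/3$.*

*(a) For both targets, whenever $v^\top\Psi_tv\ge1/K$,*
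$$\sup_x|\mathbb P(Z_t\le x)-\Phi(x)|\le Ct^{-\kappa}.$$

*(b) For both targets, if $v^\top\Psi_tv\ge1/K$ for all large $t$, then for every $z>0$,*
$$\lim_{t_0\to\infty}\mathbb P\Big(Z_t^2\ge z^2+\log\frac{\hat I_t}{\hat I_{t_0}}\text{ for some }t\ge t_0\Big)=2\{1-\Phi(z)+z\varphi(z)\}.$$

*(c) For Target P, $\sqrt t(\hat\theta_t-\theta^*)\xrightarrow{d}\mathcal N(0,\Psi)$.*

*(d) For Target P, suppose $F(\theta^*)\succ0$ and $C_\mu>\|\mu^*\|$. Let $\hat\mu_t$ minimize $\hat U^t(\mu,\hat\theta_t)$ over $\|\mu\|\le C_\mu$, with $\hat U^t$ averaged over ordinary rounds. Use the critic $f_{t+1}=\psi_{\hat\theta_t}^\top\hat\mu_t$, initialized at zero. Then the assumptions on the critic hold automatically for large $K$, and the joint limit (1) holds.*

*Proof.* (a) Let $X_\tau=h_\tau v^\top H^{-1}\xi_\tau$ in ordinary rounds and $X_\tau=0$ otherwise. Put $I_t=n_tv^\top\Psi_tv\ge n_t/K$. For martingale differences $Y_\tau$, Theorem 1 of Haeusler (1988) gives
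$$\sup_x\Big|\mathbb P\Big(\sum_\tau Y_\tau\le x\Big)-\Phi(x)\Big|\le C\Big(\sum_\tau\mathbb EY_\tau^4+\mathbb E\Big|\sum_\tau\mathbb E[Y_\tau^2\mid\mathcal H_{\tau-1}]-1\Big|^2\Big)^{1/5}.$$
Take $Y_\tau=X_\tau/\sqrt{I_t}$. The first term in parentheses is at most $C/n_t$ by (7). The second is at most $Ct^{-\kappa}$ by Lemma 4(b).

By Lemma 4(a,c) and Chebyshev's inequality, outside an event of probability $Ct^{-\kappa}$,
$$Z_t=\Big(\sum_\tau Y_\tau+\epsilon_1\Big)(1+\epsilon_2),\qquad|\epsilon_1|+|\epsilon_2|\le Ct^{-\kappa/2}.$$
Since $\varphi(x)$ and $x\varphi(x)$ are bounded, (a) follows.

(b) See Section C.

(c) Here $n_t/t\to1$. Apply Lemma 4(a,b) and the martingale central limit theorem for bounded increments.

(d) The critic is bounded by $2C_\mu$, so Theorem 1 applies. All selection probabilities are at least $e^{-2(D+1)}/N$. The summands of $\hat U^t$ and their first two derivatives are therefore bounded and Lipschitz on $\{\|\mu\|\le C_\mu,\|\theta\|\le D+1\}$. Their conditional means are $U$ and its derivatives. Azuma's inequality on a $1/t$-net shows that their averages converge uniformly, with expected error $O(t^{-1/3})$.

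The function $U(\cdot,\theta^*)$ is strongly convex, and
$$U(\hat\mu_t,\theta^*)-U(\mu^*,\theta^*)\le2\sup|\hat U^t-U|+O(\|\Delta_t\|).$$
Hence $\mathbb E\|\hat\mu_t-\mu^*\|^2=O(t^{-1/3})$, which gives Assumption 4.

Direct differentiation gives $\nabla_\theta J(\mu,\theta)-\frac12\nabla_\mu U(\mu,\theta)=\nabla J(\theta)$. With second derivatives evaluated at $(\mu^*,\theta^*)$, it follows that
$$Q\Lambda=\begin{pmatrix}U_{\mu\mu}&U_{\mu\theta}\\0&-H\end{pmatrix},\qquad Q=\begin{pmatrix}I&0\\-I/2&I\end{pmatrix}.\tag{9}$$
With probability tending to one, $\hat\mu_t$ is interior and $\nabla_\mu\hat U^t(\hat\mu_t,\hat\theta_t)=0$. Expanding this equation and using Lemma 4(a),
$$\{Q\Lambda+o_P(1)\}\sqrt t\begin{pmatrix}\hat\mu_t-\mu^*\\\Delta_t\end{pmatrix}=-\frac1{\sqrt t}{\sum_{\tau\le t}}'\begin{pmatrix}u_\tau\\\xi_\tau\end{pmatrix}+o_P(1).$$
The summands are bounded martingale differences. Their conditional covariance is continuous in $(\hat\mu_{\tau-1},\hat\theta_{\tau-1})$. At $(\mu^*,\theta^*)$ the score (3) equals $j_\tau-u_\tau/2$, so this covariance converges to $QV^*Q^\top$. The martingale central limit theorem gives (1). ∎

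To test $H_0:\theta_j^*=0$ at level $\alpha$, reject when
$$|\hat\theta_{T,j}|>\Phi^{-1}(1-\alpha/2)\sqrt{(\hat\Psi_T)_{jj}/n_T}.$$
Under the conditions of part (a) with $v=e_j$, the size is $\alpha+O(T^{-\kappa})$, uniformly over the model. By (7) and Lemma 3, $\mathbb E\|\hat\Psi_T\|\le C$. Theorem 1 and Markov's inequality then give
$$\text{power}\ge1-\frac{C_\alpha}{n_T(\theta_j^*)^2}.\tag{10}$$
For continuous monitoring, use the boundary in part (b), choosing $z$ so that the limit equals $\alpha$.

The condition on $v^\top\Psi_tv$ excludes noiseless directions. For Target G, suppose $\mathrm{Var}(r_i\mid b)$ is bounded below. When $\mathrm{gap}\le h_t$, each of the two top-ranked arms $(1),(2)$ has probability at least $1/(eN)$. So $u^\top\Sigma_t^*u$ is at least a constant times
$$h_t^{-1}\,\mathbb E\big[\{u^\top(b_{(1)}-b_{(2)})\}^2\,1\{\mathrm{gap}\le h_t\}\big].$$
It suffices that this be bounded below for unit $u\perp\theta^*$, meaning that contexts vary along the boundary. Indeed, $\theta^*$ is an eigenvector of $H$ by scale invariance of $V$, and $e_j\perp\theta^*$ under $H_0$.

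## 4 Optimality

For Target G, put $R=T^{1-2\rho}$. By (4), Theorem 1 and (10), Algorithm 1 has regret $O(R)$, and it estimates and detects coefficients at the scale
$$n_T^{-1/2}\asymp(RT)^{-1/4}.$$
For example, regret $T^{1/3}$ gives error $T^{-1/3}$, and regret $T^{1/2}$ gives error $T^{-3/8}$. Both need only $s=2$. We now show that these rates cannot be improved, already for $N=d=2$.

**Theorem 3 (Lower Bound).** *For each $s\ge2$ there are a constant $K$ and a law $P_0$ with $N=d=2$ and $\theta_2^*=0$ such that the following holds. For all $T\ge1$, $R\ge T^{1/3}$ and $0<\epsilon\le1/4$, there is a law $P_1$ with*
$$\theta_2^*\ge\frac\epsilon2\max\big\{(RT)^{-1/4},\,T^{-s/(2s+1)}\big\}$$
*and with these two properties.*

*(i) Both laws satisfy Assumptions 1–3 for Target G and have $K$-Lipschitz mean rewards.*

*(ii) For every algorithm with $R(T)\le R$ under $P_0$, the distributions of $\mathcal H_T$ under $P_0$ and $P_1$ are within $\epsilon$ in total variation.*

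Thus no test has power at $P_1$ exceeding its size at $P_0$ by more than $\epsilon$. Likewise, every estimator errs by at least half the separation with probability at least $3/8$ under one of the two laws. For a budget $CT^{1-2\rho}$ with $0\le\rho\le1/3$, Algorithm 1 run with exponent $\max\{\rho,1/(2s+1)\}$ attains this estimation rate.

*Proof.* Let $b_1=(x,z)/2$ and $b_2=0$, where $x$ is uniform on $[-1,1]$ and $z$ is an independent random sign. Rewards are $\pm1$ with conditional means $\nu_1,\nu_2$. Under $P_0$, let $\nu_1=x/4$ and $\nu_2=0$. Let $\delta$ be $\epsilon$ times the maximum in the statement.

In both constructions below, the means lie in $[-1/2,1/2]$ and change by at most $\delta/4$. A pull whose mean has changed from $\nu$ to $\nu'$ therefore contributes at most $(\nu-\nu')^2/(1-\nu'^2)\le\delta^2/12$ to the Kullback–Leibler divergence.

*Case 1: $\delta=\epsilon(RT)^{-1/4}$.* Put $w=\sqrt{R/T}$. Let $\chi$ equal one on $(-\infty,-w]$, equal zero on $[w,\infty)$, and be linear in between. Under $P_1$, let
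$$\nu_1=\frac{x+\delta z\chi(x)}4,\qquad\nu_2=-\frac{\delta z\{1-\chi(x)\}}4.$$
These means are uniformly Lipschitz because $\delta/w=\epsilon(T/R^3)^{1/4}\le\epsilon$.

The mean of the pulled arm changes only if $|x|\le w$ or the arm is suboptimal under $P_0$. A suboptimal pull with $|x|>w$ costs at least $w/4$. Under $P_0$, the expected number of changed pulls is therefore at most $Tw+4R/w=5\sqrt{RT}$. By the chain rule, the divergence is at most $5\epsilon^2/12$.

*Case 2: $\delta=\epsilon w^s$ with $w=T^{-1/(2s+1)}$.* Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals one on $[-1/2,1/2]$ and vanishes outside $[-1,1]$. Under $P_1$, let $\nu_1=\{x+\delta z\chi(x/w)\}/4$ and $\nu_2=0$. The divergence is at most $Tw\delta^2/12=\epsilon^2/12$.

In both cases Pinsker's inequality gives (ii). To check (i), let $\nu=\nu_1-\nu_2$, and treat $P_0$ as the case $\delta=0$. The function $\nu$ has uniformly bounded $x$-derivatives up to order $s$. It has the sign of $x+\delta z$, and $|\nu|\ge|x+\delta z|/12$; in Case 2 this uses $\delta\le w/4$. Hence $\theta^*=(1,\delta)/\sqrt{1+\delta^2}$, and $\theta_2^*\ge\delta/2$.

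The loss $V(\theta^*)-V(\theta)$ is the integral of $|\nu|$ over the contexts where the two rules disagree. Let $\|\theta\|=1$. If $\theta_1>0$, they disagree on an interval with endpoint $-\delta z$ and length at least $\min\{|\theta_2/\theta_1-\delta|,3/4\}$. If $\theta_1\le0$, they disagree on a whole side of $-\delta z$. Either way the loss is at least a constant times $\|\theta-\theta^*\|^2$, which gives Assumption 2.

On a fixed neighborhood of $(\theta^*,0)$,
$$V(\theta,u)=\mathbb Er_2+\frac12\mathbb E_z\int_{-(z\theta_2+2u_1-2u_2)/\theta_1}^1\nu(x,z)\,dx,$$
which gives Assumption 3(i). Finally, $\mathrm{gap}=\theta_1^*|x+\delta z|/2$ gives Assumption 3(ii). ∎

## 5 Conclusion

Testing the variables of a policy requires neither a correct reward model nor a permanent level of randomization. Algorithm 1 restores and strengthens the normal limit for the penalized policy. It also extends that limit to the best linear rule, at the optimal cost in regret.

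Our results are theoretical and keep $d$ and $N$ fixed. The exponent $\kappa$ is small and has not been optimized, so the bounds do not guarantee accuracy at short horizons. Growing dimension, unknown smoothness and sharp constants in the trade-off remain open.

# Supplementary Material

Section A proves the regret bounds and Section B proves Lemmas 1–3. Section C treats the sequential test, and Section D gives the counterexample.

## A Proof of the Regret Bounds

Exploration rounds cost at most $2T^{1/3}$ in total. For Target G, an ordinary round has conditional regret
$$V(\theta^*)-\frac1m\sum_kW\Big(\frac{\hat\theta_{t-1}}{kh_t}\Big)\le C(\|\Delta_{t-1}\|^2+h_t^2).$$
For $\|\Delta_{t-1}\|\le1/K$, this follows from Lemma 1 and $\nabla V(\theta^*)=0$. Otherwise it holds because the left side is at most 2. By Theorem 1 and $\rho\le1/3$,
$$R(T)\le C(T^{1/3}+T^\rho+T^{1-2\rho})\le CT^{1-2\rho}.$$

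For Target P, $\pi_\theta$ is Lipschitz in $\theta$. An ordinary round therefore costs at most $C\,\mathbb E\|\Delta_{t-1}\|\le Ct^{-1/2}$. ∎

## B Proofs of Lemmas 1–3

### B.1 Proof of Lemma 1

Let $G\in\mathbb R^N$ have independent standard Gumbel coordinates, shifted to have mean zero. Let $p_\ell$ be the density of $\ell G$. The classical Gumbel-max identity $\mathbb P\{\iota(y+G)=i\}=e^{y_i}/\sum_je^{y_j}$ gives
$$W(\theta/\ell)=\int V(\theta,u)p_\ell(u)\,du.$$
Take a smooth cutoff $\chi$ that equals one for $\|u\|\le1/(2K)$ and zero for $\|u\|\ge1/K$. Split $p_\ell=\chi p_\ell+\tilde p$.

The contribution of $\tilde p$ equals $\mathbb E\int r_{\iota(y)}\tilde p(y-b\theta)\,dy$. This term and its $\theta$-gradient are bounded by $C(\|\tilde p\|_{L^1}+\|\nabla\tilde p\|_{L^1})$. Since $\tilde p$ vanishes for $\|u\|\le1/(2K)$, that bound is at most
$$C\,\mathbb E\big[\|\ell G\|^{s+1}\{1+\ell^{-1}\|\nabla\log p_1(G)\|\}\big]\le C\ell^s.$$
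Here we used that $G_i$ and $e^{-G_i}$ have moments of all orders.

In the remaining term $\mathbb E[\chi(\ell G)V(\theta,\ell G)]$, we may differentiate under the expectation. Expand $\nabla_\theta V(\theta,u)$ in $u$ to degree $s-1$, with remainder at most $C\|u\|^s$. Removing $\chi$ from the polynomial terms costs at most $C\,\mathbb E\|\ell G\|^s$. The linear term then vanishes because $\mathbb EG=0$. Thus, for vectors $v_j(\theta)$ that do not depend on $\ell$,
$$\ell^{-1}\nabla W(\theta/\ell)=\nabla V(\theta)+\sum_{j=2}^{s-1}\ell^jv_j(\theta)+O(\ell^s).$$
Setting $\ell=kh$ and using (2) proves the second claim. Expanding $V$ itself to degree one proves the first. ∎

### B.2 Proof of Lemma 2

Fix $k$ and let $\vartheta=\theta/(kh)$. Write $\pi_i=\pi_\vartheta(b,i)$ and $\psi_i=\psi_\vartheta(b,i)$. Put $i^*=\iota(b\theta^*)$ and $\epsilon=1-\pi_{i^*}$. We first show that
$$\mathbb E\epsilon\le C(h+\delta).\tag{11}$$
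For P this is trivial, since $h=1$. For G we have $\epsilon\le N\exp\{-(\mathrm{gap}-2\delta)_+/(kh)\}$, so
$$\mathbb E\epsilon\le N\int_0^\infty e^{-x}\,\mathbb P(\mathrm{gap}\le2\delta+khx)\,dx\le NK(2\delta+mh).$$

Since $\|\psi_i\|\le2$ and $\|\psi_{i^*}\|\le2\epsilon$, we have $\sum_i\pi_i\|\psi_i\|\le4\epsilon$. Let $Y_i$ be the value of $hg(\theta,h,f)$ when arm $i$ is pulled. Formula (3) gives
$$\|Y_i\|\le C,\qquad\sum_i\pi_i\|Y_i\|\le C(\epsilon+h),\qquad\|\nabla_\theta Y_i\|+\|\nabla_\theta\log\pi_i\|\le C/h.$$
Moreover, $\Sigma=h^{-1}\mathbb E\sum_i\pi_iY_iY_i^\top$, where the expectation includes $k$. With (11), this proves (a).

Replacing $f$ by $f'$ changes each $Y_i$ by at most $C\|f'-f\|_\infty$. The same bounds, which hold for both critics, then prove (b).

The $\theta$-derivative of $\sum_i\pi_iY_iY_i^\top$ is at most $C(\epsilon+h)/h$. Integrating along the segment from $\theta^*$ to $\theta$ and using (11) proves (c).

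Finally, $\|\mathbb Eg-\nabla J(\theta)\|\le C\beta(h)$. This holds by Lemma 1 for G and by (3) for P. A Taylor expansion of $\nabla J$ at $\theta^*$ proves (d). ∎

### B.3 Proof of Lemma 3

The $L=L_t$ exploration observations are i.i.d., and $\mathbb E\tilde J_t=J$. We claim that
$$\mathbb P\Big(\sup_{\|\theta\|\le D+2}|\tilde J_t(\theta)-J(\theta)|>\eta_t^4\Big)\le CL^C\exp(-L^{1/5}/C).$$
For P, apply Hoeffding's inequality on a $1/L$-net. For G, the choices $\iota(b_\tau\theta)$ on any $2L$ contexts are determined by the signs of at most $LN^2$ linear forms in $\theta$. There are at most $(CL)^d$ such sign patterns, so the Vapnik–Chervonenkis inequality applies. In both cases the exceptional event is negligible.

Outside this event, Assumption 2 gives $\|\tilde\theta_t-\theta^*\|^2\le3K\eta_t^4$. Replacing $\tilde J_t$ by $J$ changes each entry of $\tilde H_t$ by at most $4\eta_t^2$. Since $J$ has bounded third derivatives near $\theta^*$, we get $\|\tilde H_t-H\|\le C\eta_t$ for large $t$. No eigenvalue is then modified, and the first two bounds follow.

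For large $t$, the last ordinary round $t'<t$ is $t-1$ or $t-2$, and $\hat\theta_{t-1}$ is within $\eta_{t'}$ of $\tilde\theta_{t'}$. The first bound at time $t'$ gives $\|\Delta_{t-1}\|\le\frac32\eta_{t'}\le2\eta_t$. Measurability holds because $\tilde\theta_t$ and $A_t$ change only in exploration rounds. ∎

## C Proof of Theorem 2(b)

Keep $X_\tau$ and $I_t$ from the proof of part (a). The deterministic sequence $I_t$ is nondecreasing, has bounded increments, and is of order $t^{1-\rho}$. Let
$$S_t=\sum_{\tau\le t}\mathbb E[X_\tau^2\mid X_1,\dots,X_{\tau-1}].$$
By Jensen's inequality, the bound of Lemma 4(b) also holds for these conditional variances. Apply Lemma 4, Markov's inequality and the Borel–Cantelli lemma along $T=2^j$. For some $\kappa>0$, almost surely,
$$n_tv^\top\Delta_t=\sum_{\tau\le t}X_\tau+O(I_t^{1/2-\kappa}),\qquad|\hat I_t-I_t|+|S_t-I_t|=O(I_t^{1-\kappa}).$$

Theorem 4.4 of Strassen (1967) implies the following for bounded martingale differences with $S_t\to\infty$. On a suitable probability space there is a Brownian motion $B$ such that, almost surely,
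$$\sum_{\tau\le t}X_\tau=B(S_t)+o(S_t^{3/8}\log S_t).$$
Gaussian tail bounds and Borel–Cantelli show that, almost surely, $B(x)=O(\sqrt{x\log x})$, and $B(x')-B(x)=O(x^{1/2-\kappa/4})$ whenever $|x'-x|=O(x^{1-\kappa})$. Hence $Z_t^2-B(x)^2/x\to0$ almost surely, uniformly over $x\in[I_t,I_{t+1}]$. As $t_0\to\infty$, it follows that
$$\sup_{t\ge t_0}\Big\{Z_t^2-\log\frac{\hat I_t}{\hat I_{t_0}}\Big\}-\sup_{x\ge I_{t_0}}\Big\{\frac{B(x)^2}x-\log\frac x{I_{t_0}}\Big\}\to0\quad\text{almost surely}.$$
By Brownian scaling, the law of the second supremum does not depend on $t_0$. Robbins and Siegmund (1970) showed that
$$\mathbb P\{B(x)^2\ge x(z^2+\log x)\text{ for some }x\ge1\}=2\{1-\Phi(z)+z\varphi(z)\}.$$
This expression is continuous in $z$, which proves the claim. ∎

## D Proof of Proposition 1

### D.1 The instance

Let $d=1$, $N=2$, $b_{t,1}=x_t$ and $b_{t,2}=0$, with $x_t$ uniform on $\{1,1/4\}$. Let $r_{t,1}=1\{x_t=1\}$, $r_{t,2}=0$ and $\lambda=\sigma'(8)/32$. Then
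$$W'(\theta)=\tfrac12\sigma'(\theta),\qquad F(\theta)=\tfrac12\sigma'(\theta)+\tfrac1{32}\sigma'(\theta/4)>0.$$
The unique minimizer of $U(\cdot,\theta)$ is $\mu_\theta=W'(\theta)/F(\theta)\in(0,1)$. The unique maximizer of $J(\mu,\cdot)$ solves $2\lambda\theta/F(\theta)=\mu$, whose left side is strictly increasing.

The joint equations reduce to $\sigma'(\theta)=4\lambda\theta$. Its only root is $\theta^*=8$, and the penalized objective has negative second derivative there. All the assumptions of KYK hold, and $\Lambda$ is invertible by (9).

### D.2 The fixed point is repelling

Let $\nu_t\in\mathbb R^5$ consist of the frequency $\nu_t^0$ of $x_\tau=1$ and the four averages
$$\nu_t^{x,i}=\frac1t\sum_{\tau\le t}\frac{1\{x_\tau=x,\ a_\tau=i\}}{\pi_{\hat\theta_{\tau-1}}(b_\tau,i)}.$$
With $\theta=\hat\theta_{t-1}$, the critic update is
$$\hat\mu_t=\min\Big\{C_\mu,\ \frac{\nu_t^{1,1}\sigma'(\theta)}{\sum_xx^2\sigma'(x\theta)\{\nu_t^{x,1}\sigma(-x\theta)+\nu_t^{x,2}\sigma(x\theta)\}}\Big\}.\tag{12}$$
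The actor update is the unique solution of
$$2\lambda\hat\theta_t=\hat\mu_t\{\nu_t^0\sigma'(\hat\theta_t)+(1-\nu_t^0)\sigma'(\hat\theta_t/4)/16\}.$$
Thus $\hat\theta_t=\Gamma(\hat\theta_{t-1},\nu_t)$ for a fixed map $\Gamma$, and all iterates lie in $\Theta=[0,C_\mu/(8\lambda)]$. Each outcome $o_t=(x_t,a_t)$ therefore has conditional probability at least some $p_0>0$. The martingale strong law gives $\nu_t\to\nu^*=(\frac12,\dots,\frac12)$ almost surely.

Near $\nu^*$ the truncation in (12) is inactive, since $\mu_\theta<1<C_\mu$. There $\Gamma$ is smooth by the implicit function theorem. Because $(\log\sigma')'(\theta)=-\tanh(\theta/2)$, the function $\mu_\theta$ decreases on $\Theta$. So $\Gamma(\cdot,\nu^*)$ is decreasing, with fixed point 8.

Logarithmic differentiation of $2\lambda\Gamma/F(\Gamma)=W'(\theta)/F(\theta)$ gives its slope at 8:
$$q=-\frac{\tanh4-\phi}{1/8+\phi},\qquad\phi=-\frac{F'(8)}{F(8)}=\mu^*\tanh4+\frac{1-\mu^*}4\tanh1.$$
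Here $\mu^*=\sigma'(8)/\{\sigma'(8)+\sigma'(2)/16\}<0.05$. Hence $0<\phi<1/4$ and $q<-3/2$.

By continuity and monotonicity, there are an interval $\mathcal I=[8-\eta,8+\eta]$ and a closed ball $\mathcal B$ around $\nu^*$ with two properties:

- $|\partial_\theta\Gamma|\ge3/2$ on $\mathcal I\times\mathcal B$.
- $\Gamma$ maps $(\Theta\setminus\mathcal I)\times\mathcal B$ outside $\mathcal I$.

Almost surely, then, the iterates eventually stay inside $\mathcal I$ or eventually stay outside it.

### D.3 The iterates cannot stay inside

Consider a path on which $\nu_t\to\nu^*$ and the iterates eventually stay in $\mathcal I$. Put $d_t=\hat\theta_t-\hat\theta_{t-1}$. Since $\nu_{t+1}-\nu_t=O(1/t)$, the mean value theorem gives
$$|d_t|\le\tfrac23|d_{t+1}|+O(1/t).$$
The sequence $d_t$ is bounded, so iterating this inequality gives $d_t=O(1/t)$. Every limit point of $\hat\theta_t$ is then a fixed point of $\Gamma(\cdot,\nu^*)$, and so $\hat\theta_t\to8$.

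Let $e(o)$ be the summand of $\nu_t$ for outcome $o$ when the actor parameter is 8. Put $\zeta(o)=\nabla_\nu\Gamma(8,\nu^*)^\top\{e(o)-\nu^*\}$. By the mean value theorem again, the bounded sequence $y_t=td_t$ satisfies $y_{t+1}=qy_t+\zeta(o_{t+1})+o(1)$. Solving backward gives
$$y_t=-\sum_{j\ge1}q^{-j}\zeta(o_{t+j})+o(1).\tag{13}$$

The ratio in (12) has positive derivative in $\nu^{1,1}$ and negative derivative in $\nu^{1,2}$. Hence $\zeta(1,1)>\zeta(1,2)$. Let $4\epsilon>0$ be the distance between the two values of $\zeta(o)/(1-q)$ for $o\in\{(1,1),(1,2)\}$. Choose $k$ so large that, whenever $o_{t+1}=\dots=o_{t+k}=o$, the series term in (13) is within $\epsilon$ of $\zeta(o)/(1-q)$.

At each time $t$ divisible by $k$, select the one of these two outcomes whose value is farther from $y_t$. This selection is $\mathcal H_t$-measurable, and the distance is at least $2\epsilon$. The selected outcome occurs in all of the next $k$ rounds with conditional probability at least $p_0^k$. By the conditional Borel–Cantelli lemma, this happens infinitely often almost surely.

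At each such time, the error term in (13) has absolute value at least $\epsilon$. So (13) holds only on a null set, and almost surely the iterates eventually stay outside $\mathcal I$. ∎
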